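# FUNCTIONAL SPARSITY WITHOUT COORDINATES: UNKNOWN RULINGS AND LOW-RANK HESSIANS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A regression function of $p$ variables is globally sparse if it is constant along a fixed subspace of codimension $s$. We study the local version, in which the subspace changes with the location. Outside its zero region, the function is constant, or a polynomial of bounded degree, along an unknown family of disjoint affine subspaces that run to the boundary of the domain. The family is locally Lipschitz, but no bound is placed on how fast it turns. For every Hölder smoothness $r>0$, sub-Gaussian errors, and any design on a compact subset of the open domain, one penalized least squares estimator has squared risk $O\{(\log^2 n/n)^{2r/(2r+s)}\}$. Up to the logarithm, this is the minimax rate for $s$ known variables. For $r>2$, the result covers every function whose Hessian has rank at most $s$, with equality almost everywhere outside the zero region. Without the equality condition we obtain the rate $n^{-r/(r+s)}$. If the design reaches a curved boundary, the curse of dimensionality can return.

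*Key words and phrases:* Dimension reduction, local sparsity, low-rank Hessian, minimax rate, rational approximation.

## 1. Introduction

A response often reacts to only a few features of the predictors, and which features matter can depend on the state of the system. A neuron may respond to different combinations of its inputs at different levels of activity. A force may be governed by different combinations of muscles at different stages of a movement. One would like to know whether sparsity that moves in this way is as useful for estimation as sparsity that stays fixed.

Consider $n$ independent observations from the model

$$Y=f(X)+\varepsilon, \tag{1.1}$$

where $f$ has smoothness $r$ on an open set $\Omega\subset\mathbb R^p$. For $p=1$, Wang and Kai (2015) contrasted global sparsity, where $f$ vanishes identically, with local sparsity, where it vanishes on subintervals. Their aim was to locate the part of a predictor that carries information. With several predictors, information can also be absent in certain directions. The global form of this is the multi-index model, in which $f$ depends on $s$ fixed linear combinations of the predictors. In the local form the uninformative directions vary over $\Omega$, and they become an infinite-dimensional unknown. We ask whether the $s$-dimensional rate $n^{-2r/(2r+s)}$ of Stone (1982) survives.

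The global problem has a large literature; see Hristache et al. (2001) for multi-index models and Bertin and Lecué (2008) for variable selection. Local selection of coordinates was proposed by Miller and Hall (2010). Ausset, Clémençon and Portier (2021) estimated a gradient that is sparse at a point, at a rate whose exponent involves $p$. Kohler, Krzyżak and Langer (2022) obtained the $s$-dimensional rate, up to logarithms, for functions that use $s$ coordinates on each of a bounded number of polytopes.

The closest work concerns $f=g\circ\pi$, where $\pi$ is the nearest-point projection onto an unknown manifold. Kereta, Klock and Naumova (2021) and Wu and Maggioni (2024) gave efficient algorithms for curves, under monotonicity conditions on $g$. Cloninger and Klock (2021) obtained the intrinsic rate, up to logarithms, for manifolds of positive reach and smoothness at most one. These results depend on quantitative control of the geometry. General theorems for compositions (Schmidt-Hieber (2020)) require smoothness bounds on the inner map, which here is a function of all $p$ variables.

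In this paper we show that no such control is needed, at any level of smoothness. Suppose that, outside its zero region, $f$ is a polynomial of bounded degree along a locally Lipschitz family of disjoint affine subspaces of codimension $s$ that cross the domain. For designs on a compact subset of $\Omega$, the minimax exponent is then $2r/(2r+s)$. The only smoothness bound is on $f$ itself. The family may turn arbitrarily fast, and it need not come from a manifold. For $r>2$ we deduce the same rate from a pointwise condition: the Hessian has rank at most $s$, with equality almost everywhere on $\{f\ne0\}$. To our knowledge, neither rate was previously available.

Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1. Rulings and functional sparsity

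Fix integers $1\le s<p$ and $q\ge0$. Subspaces are identified with their orthogonal projections. We write $|\cdot|$ for Euclidean length, Lebesgue measure or cardinality, according to the argument.

**Definition 1.** A function $f$ belongs to $\mathcal S(s,q)$ if there are an open set $U\subset\Omega$ and a locally Lipschitz map $V$ from $U$ to the subspaces of dimension $p-s$ with the following properties. Let $\Lambda(x)$, the *leaf* of $x\in U$, be the connected component of $\{x+V(x)\}\cap\Omega$ that contains $x$.

1. Each leaf lies in $U$, and $V$ is constant on it.
2. On each leaf, $f$ is a polynomial of degree at most $q$.
3. $f=0$ almost everywhere on $\Omega\setminus U$.

Two leaves are equal or disjoint, and we call their collection a *ruling*. Both $U$ and $V$ are unknown. No bound is assumed on the local Lipschitz constants of $V$, on the number of components of $U$, or on the roughness of its boundary.

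The multi-index model has $q=0$ and constant $V$. The model $g\circ\pi$, on a thin tube around a closed $C^2$ manifold of dimension $s$, has $q=0$, and its leaves are the normal discs. The varying coefficient model with an unknown index (Fan, Yao and Cai (2003)) has $s=q=1$. The varying index model $g(t,\beta(t)^Tz)$, with $\beta$ a locally Lipschitz unit vector, has $s=2$ and $q=0$.

Smoothness of $f$ does not control the ruling. The functions

$$f_k(t,z_1,z_2)=k^{-r}(z_1\cos kt+z_2\sin kt),\qquad k=1,2,\ldots,$$

have uniformly bounded Hölder norms of order $r$ on bounded sets. Their Hessians have rank two, and the null direction $(0,\cos kt,\sin kt)$ turns at speed $k$.

### 2.2. Penalized estimation procedure

We approximate $f$ by rational functions on tubes, arranged as a decision list (Rivest (1987)). A *rule of degree $d$* consists of four polynomials $T_1,T_2,P,Q$ on $\mathbb R^p$ of degree at most $d$. It applies at $x$ if $T_1(x)\le0$, $T_2(x)\le0$ and $Q(x)\ne0$, and it then returns $P(x)/Q(x)$. A *list* of rules returns the value of the first rule that applies, or zero if none does.

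Suppose that $|f|\le L$, and that $X$ lies in a union $K$ of closed balls $B_1,\ldots,B_M$ of radius at most one. Choose a $1/n$-net $\Gamma_i\subset B_i$ with at most $(3n)^p$ points, and let $\Gamma=\bigcup_i\Gamma_i$. For $x\in K$, let $[x]$ be the nearest point in the net of the first ball containing $x$, with ties broken in a fixed order.

Each list defines a function on $K$ as follows. Evaluate the list at $[x]$, truncate the value to $[-L,L]$, and round it down to the set $\mathcal T=\{kL/n: k=-n,\ldots,n\}$. Let $\mathbb G_{N,d}$ be the finite set of functions obtained from lists of $N$ rules of degree $d$. Put

$$w_d=4\binom{p+d}{d},\qquad H=(2n+4)|\Gamma|,\qquad \operatorname{pen}(N,d)=Nw_d\log(2H+1)+N+d .$$

The estimator $\widehat f$ minimizes

$$\frac1n\sum_{i=1}^n\{Y_i-g(X_i)\}^2+\frac{\lambda}{n}\operatorname{pen}(N,d) \tag{2.1}$$

over $N,d\ge1$ and $g\in\mathbb G_{N,d}$. Here $\lambda=\max(4\sigma^2,2L^2)$, with $\sigma$ as in (A.3) below.

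### 2.3. Computational aspects

The criterion uses $K$, $L$ and $\sigma$, but not $r$, $s$, $q$ or the design distribution. Only finitely many pairs $(N,d)$ can compete with the zero function, so a minimizer exists. The search is combinatorial, and we do not claim that it can be done efficiently.

## 3. Large Sample Properties

Write $r=\delta+\zeta$, with $\delta\ge0$ an integer and $0<\zeta\le1$. Let $\mathcal H_r$ consist of the $\delta$ times continuously differentiable functions on $\Omega$ such that $\|D^kf\|\le L$ for $0\le k\le\delta$, and

$$\|D^\delta f(x)-D^\delta f(x')\|\le L|x-x'|^\zeta$$

whenever the segment $[x,x']$ lies in $\Omega$. Derivatives are measured in the operator norm. Let $\mu$ be the law of $X$ and $\|\cdot\|_\mu$ the norm of $L_2(\mu)$. We use three assumptions.

(A.1) $f\in\mathcal H_r$ for some $r>0$.

(A.2) $X\in K=B_1\cup\cdots\cup B_M$. The balls have a common radius $\rho\le1$, and the concentric open balls $B_i^*$ of radius $4\sqrt p\,\rho$ lie in $\Omega$.

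(A.3) $E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}$ for all real $t$.

Every compact subset of $\Omega$ lies in a set $K$ of this form. The design need not have a density.

The central result is an approximation lemma.

**Lemma 1.** *There are constants $C$ and $d$, depending only on $r,s,q$, with the following property. Suppose that* (A.1) *and* (A.2) *hold and $f\in\mathcal S(s,q)$. For every integer $m\ge1$, there is a list $f_0$ of at most $CMp^{1+3s/2}m^s\log(3m)$ rules of degree $d$ such that*

$$\sup_K|f-f_0|\le Cp^\delta Lm^{-r}.$$

Two facts underlie the lemma. First, the normal derivatives of $f$ along almost every leaf are rational functions of bounded degree. A single rule therefore approximates $f$ to order $h^r$ on a whole tube of width $h$. Second, the leaves through a ball of radius $h$ lying mostly in $U$ sweep out a volume of order at least $h^s$, however much they twist. About $h^{-s}$ random leaves, up to a logarithm, then meet every such ball in a net. On the remaining balls, $f$ is close to zero.

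**Theorem 1** (Convergence). *Suppose that* (A.1)–(A.3) *hold and $f\in\mathcal S(s,q)$. For all $n\ge2$,*

$$E\|\widehat f-f\|_\mu^2\le C(Mp)^{C}\Big(\frac{\log^2n}{n}\Big)^{2r/(2r+s)}, \tag{3.1}$$

*where $C$ depends only on $r,s,q,L,\sigma$.*

The bound is uniform over rulings, zero regions and designs. If $|X|\le1$ and $\Omega$ contains the ball of radius $4\sqrt p$ about the origin, then one may take $M=1$, and the constant is polynomial in $p$. For a thinner margin, $M$ can be exponentially large in $p$ or larger.

The next theorem does not assume a ruling.

**Theorem 2** (Low-rank Hessians). *Suppose that* (A.1)–(A.3) *hold with $r>2$.*

(a) *Let $D^2f$ have rank at most $s$ on $\Omega$. Suppose that the rank equals $s$ almost everywhere on $\{f\neq0\}$, or that $\Omega$ is connected and $f$ is real analytic. Then $\widehat f$ satisfies* (3.1).

(b) *Let $\eta\ge0$ be given. Suppose only that, at each point of $\Omega$, at most $s$ eigenvalues of $D^2f$ exceed $\eta$ in absolute value. There is an estimator $\check f$ such that, uniformly over these functions,*

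$$E\|\check f-f\|_\mu^2\le C\{n^{-r/(r+s)}+\eta^2\},$$

*where $C$ depends only on $r,s,p,M,L,\sigma$.*

Part (a) needs no lower bound on the nonzero eigenvalues, and analyticity is used only to make the rank constant almost everywhere. Part (b) allows any pattern of ranks, and approximate low rank. Its rate is that of $2s$ variables.

**Theorem 3** (Lower bounds). *Fix $p$, and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$. In each part, $c>0$ does not depend on $n$.*

(a) *Under* (A.2), *let $X$ be uniform on $B_1$. The minimax squared risk over the functions in $\mathcal H_r$ that depend only on the first $s$ coordinates is at least $cn^{-2r/(2r+s)}$. If $r>2$ and $\Omega$ is bounded, this remains true when the Hessian is required to have rank $s$ everywhere.*

(b) *Let $\Omega$ be the open unit ball and let $X$ be uniform on all of $\Omega$. The minimax squared risk over $\mathcal H_r\cap\mathcal S(1,0)$ is at least $cn^{-(4r+2)/(4r+p+1)}$.*

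By part (a), the exponents in Theorems 1 and 2(a) are optimal. By part (b), the margin in (A.2) cannot be dropped. The rate there is slower than $n^{-2r/(2r+1)}$ when $p>3+1/r$, and its exponent tends to zero as $p$ grows.

The local structure can also be estimated at an $s$-dimensional rate.

**Corollary 1** (Derivatives). *Under the conditions of Theorem* 1 *or Theorem* 2(a), *fix $p$ and $K$, and let $\mu$ have a density bounded below on $K$ by a fixed positive constant. There is an estimator $\widetilde f\in\mathcal H_r$ such that, for $1\le k\le\delta$ and uniformly in $f$,*

$$E\int_K\|D^k\widetilde f-D^kf\|^2\,dx=O\Big\{\Big(\frac{\log^2n}{n}\Big)^{2(r-k)/(2r+s)}\Big\}.$$

For example, let $r>2$, and let $D^2f(x)$ have rank $s$, kernel $V(x)$, and smallest nonzero singular value $\gamma(x)$. Let $\widetilde V(x)$ be spanned by the $p-s$ eigenvectors of $D^2\widetilde f(x)$ with the smallest absolute eigenvalues. Then

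$$\gamma\,\|\widetilde V-V\|\le\|(D^2f)\widetilde V\|\le2\|D^2\widetilde f-D^2f\|.$$

The case $k=2$ thus bounds the error in the null directions, weighted by the local signal strength.

## 4. Conclusion and Discussion

For rulings and designs in the interior of the domain, local sparsity has the same minimax exponent as global sparsity. This holds at every smoothness level and without any quantitative assumption on the ruling.

Three questions remain open. We do not know whether a logarithm is needed in (3.1). For Hessians whose rank varies freely, we have shown only that the effective dimension lies between $s$ and $2s$; leaves of lower rank can end inside the domain, and Lemma 1 does not cover them. Finally, we have no efficient algorithm that attains (3.1).

## Supplementary Material: Proofs

We use the inequality of Brudnyi and Ganzburg (1973). If $P$ is a polynomial of degree at most $d$, $G\subset\mathbb R^k$ is a convex body, and $S\subset G$ has positive measure, then

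$$\sup_G|P|\le(4k|G|/|S|)^d\sup_S|P|. \tag{S.1}$$

Taking for $S$ the set where $|P|$ is at most twice its mean gives

$$\sup_G|P|\le2(8k)^d\,|G|^{-1}\int_G|P|. \tag{S.2}$$

In S1 and S2 we fix one ball $B=B_i$ and its enlargement $B^*$, of radius $R=4\sqrt p\,\rho$. We intersect $U$ and all leaves with $B^*$. Each leaf is then the full intersection of an affine subspace with $B^*$.

For $x_0\in U$, put $V_0=V(x_0)$. For $u$ in a small ball $\mathcal N\subset V_0^\perp$ about zero, we have $x_0+u\in U$ and

$$V(x_0+u)=\{y+A(u)y:y\in V_0\}.$$

Here $A(u):V_0\to V_0^\perp$ is linear, $A$ is Lipschitz on $\mathcal N$, and $A(0)=0$. Define

$$\psi_y(u)=u+A(u)y,\qquad \Phi(u,y)=x_0+y+\psi_y(u). \tag{S.3}$$

The leaf of $x_0+u$ consists of the points $\Phi(u,y)$ that lie in $B^*$.

### S1. Normal derivatives along a leaf

Choose orthonormal coordinates $w$ on $V_0^\perp$. For $x_0+y\in\Lambda(x_0)$ and a multi-index $\beta$ with $|\beta|\le\delta$, let $a_\beta(y)=\partial_w^\beta f(x_0+y)/\beta!$. Put $\ell=\binom{s+\delta}{s}$.

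**Lemma 2.** *Let $V$ be differentiable at $x_0$. There are polynomials $Q$ and $P_\beta$ on $V_0$, of degree at most $\ell\delta+q$, such that $Q(y)\ne0$ and $a_\beta(y)=P_\beta(y)/Q(y)$ whenever $x_0+y\in\Lambda(x_0)$.*

*Proof.* The derivative $G_y=D\psi_y(0)$ exists and is affine in $y$. We first show that it is invertible when $x_0+y\in\Lambda(x_0)$. For $x$ near $x_0+y$, the space $V(x)$ is near $V_0$. Hence $x+V(x)$ meets $x_0+V_0^\perp$ in one point $x_0+u(x)$, and $u(x)$ is locally Lipschitz. Since $V$ is constant on leaves, $u(\Phi(u',y))=u'$ for small $u'$. Thus $|u'|\le C_y|\psi_y(u')|$ for some finite $C_y$, and $G_y$ is injective.

Fix points $u_1,\ldots,u_\ell\in V_0^\perp$ at which interpolation by polynomials of degree at most $\delta$ is uniquely solvable. For small $t>0$, put $v_i(t,y)=\psi_y(tu_i)/t$. This is affine in $y$ and tends to $G_yu_i$ as $t\to0$. By Definition 1, there is a polynomial $b_i(t,\cdot)$ of degree at most $q$ such that

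$$b_i(t,y)=f\{x_0+y+tv_i(t,y)\}$$

whenever the argument of $f$ lies in $B^*$.

Let $Q_t(y)$ be the determinant of the $\ell\times\ell$ matrix with entries $v_i(t,y)^\beta$. Let $P_{\beta,t}(y)$ be $t^{-|\beta|}$ times the determinant obtained by replacing column $\beta$ with $(b_i(t,y))_i$. Both are polynomials in $y$ of degree at most $\ell\delta+q$.

Fix $y$ with $x_0+y\in\Lambda(x_0)$. As $t\to0$,

$$Q_t(y)\to Q(y):=\det\{(G_yu_i)^\beta\}.$$

This limit is nonzero, because an invertible linear map preserves unique solvability of interpolation. Taylor's theorem gives

$$b_i(t,y)=\sum_{|\beta|\le\delta}a_\beta(y)t^{|\beta|}v_i(t,y)^\beta+O(t^r).$$

By linearity of the determinant in a column,

$$P_{\beta,t}(y)=a_\beta(y)Q_t(y)+O(t^{r-|\beta|})\to a_\beta(y)Q(y),$$

since $r>\delta$. A pointwise limit, on an open set, of polynomials of degree at most $\ell\delta+q$ is again such a polynomial. Take it as $P_\beta$. ∎

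The constants in this proof depend on the ruling, but the degree bound does not.

### S2. The volume swept out by leaves

**Lemma 3.** *Let $D$ be an open ball of radius $h\le\rho$ with center in $B$. Let $E_D$ be the union of the leaves that meet $D$. Then*

$$\frac{|E_D|}{|B^*|}\ge\frac14\,\frac{|D\cap U|}{|D|}\Big(\frac{h}{8pR}\Big)^s .$$

*Proof.* Consider a chart (S.3), restricted to the pairs $(u,y)\in\mathcal N\times V_0$ with $\Phi(u,y)\in B^*$. It is injective. Indeed, leaves that share a point coincide, and each leaf of the chart meets $x_0+V_0^\perp$ only once.

The image of the chart is $\sigma$-compact and is a union of leaves. It contains a neighborhood of $x_0$, since the leaf of a nearby point meets $x_0+\mathcal N$. Countably many such images therefore cover $U$. Removing from each image the earlier ones partitions $U$ into Borel unions of leaves. Each part $U'$ corresponds, in its chart, to a Borel set $\mathcal N'\subset\mathcal N$.

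By Rademacher's theorem, for almost every $u$ the Jacobian of $\Phi$ is

$$J_u(y)=\det\big[I_s+D_u\{A(u)y\}\big].$$

This is a polynomial in $y$ of degree at most $s$. For a Borel set $S\subset B^*$, the area formula gives

$$|S\cap U'|=\int_{\mathcal N'}\int_{V_0}\mathbf 1_S\{\Phi(u,y)\}\,|J_u(y)|\,dy\,du. \tag{S.4}$$

The values of $u$ whose leaves meet $D$ form an open set, so $E_D$ is Borel. Fix such a $u$ at which $A$ is differentiable. Its leaf comes within $2\rho$ of the center of $B^*$, so it is a $(p-s)$-dimensional ball of radius at least $R'=(R^2-4\rho^2)^{1/2}$. Its intersection with $D$ is a ball of radius at most $h$.

The affine map $y\mapsto\Phi(u,y)$ preserves ratios of volumes. By (S.2), the inner integral in (S.4) for $S=D$ is therefore at most $2(8p)^s(h/R')^{p-s}$ times that for $S=E_D$. Integrating over $u$ and summing over the parts gives

$$|D\cap U|\le2(8p)^s(h/R')^{p-s}|E_D|.$$

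The lemma follows from $|D|/|B^*|=(h/R)^p$ and $(R'/R)^{p-s}\ge\{1-1/(4p)\}^{p/2}\ge1/2$. ∎

Polynomial Jacobians of families of lines are classical in tube formulas. A related volume argument appears in the Kakeya literature (Katz and Rogers (2018)).

### S3. Proof of Lemma 1

Put $h=\rho/m$. Cover $B=B_i$ by $J\le(3m)^p$ open balls $D_1,\ldots,D_J$ of radius $h$ with centers in $B$. Call $D_j$ *heavy* if $|D_j\cap U|\ge|D_j|/2$, and *light* otherwise.

On a light ball, $f$ vanishes on at least half of the volume. The Taylor polynomial of degree $\delta$ at the center is within $Lh^r$ of $f$ on the ball. Applying (S.1) to it gives

$$\sup_{D_j}|f|\le2(8p)^\delta Lh^r. \tag{S.5}$$

For a heavy ball, Lemma 3 shows that a uniform random point of $B^*$ lies on a leaf meeting $D_j$ with probability at least

$$\theta=\tfrac18(32p^{3/2}m)^{-s}.$$

Draw $N_0=\lceil(1+\log J)/\theta\rceil$ independent points. The probability that their leaves miss some heavy ball is at most $Je^{-N_0\theta}<1$. Almost surely, $V$ is differentiable at each sampled point in $U$. Hence there are at most $N_0$ leaves to which Lemma 2 applies, such that every point of a heavy ball is within $2h$ of one of them.

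Take one of these leaves and write $x=x_0+y+w$, with $y\in V_0$ and $w\in V_0^\perp$. If $x\in B$ and $|w|\le2h$, then $x_0+y$ is within $3\rho$ of the center of $B$, so it belongs to the leaf. Taylor's theorem and Lemma 2 give

$$\Big|f(x)-\frac{\sum_{|\beta|\le\delta}P_\beta(y)w^\beta}{Q(y)}\Big|\le L(2h)^r. \tag{S.6}$$

The conditions $x\in B$ and $|w|\le2h$ are quadratic inequalities in $x$. Together with this fraction they form a rule of degree $d=\max(2,\ell\delta+q+\delta)$.

List these rules, followed by a rule that returns zero on $B$, and concatenate the lists for $B_1,\ldots,B_M$. At $x\in K$, the first applicable rule belongs to the first ball containing $x$. If it is a leaf rule, (S.6) applies. Otherwise $x$ lies in no heavy ball of that cover, so it lies in a light one, and (S.5) applies. The list has at most $M(N_0+1)$ rules, and $h\le1/m$. ∎

### S4. Proof of Theorem 1

The following is a form of the complexity regularization bound of Barron (1991).

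**Lemma 4.** *Assume* (A.3) *and $|f|\le L$. Let $g_1,g_2,\ldots$ be bounded by $L$, with weights satisfying $\sum_je^{-\pi_j}\le1$. If $\hat\jmath$ minimizes $\sum_i\{Y_i-g_j(X_i)\}^2+\lambda\pi_j$, then*

$$E\|g_{\hat\jmath}-f\|_\mu^2\le4\inf_j\{\|g_j-f\|_\mu^2+\lambda\pi_j/n\}.$$

*Proof.* Put $\Delta_j=g_j-f$ and $Z_j=\Delta_j(X)^2-2\varepsilon\Delta_j(X)$. By (A.3) and the choice of $\lambda$,

$$E(e^{-Z_j/\lambda}\mid X)\le e^{-\Delta_j^2/(2\lambda)}\le1-\Delta_j^2/(4\lambda).$$

The last step uses $\Delta_j^2\le2\lambda$. If $\bar Z_j$ denotes the sample mean, it follows that

$$E\sum_j\exp\Big\{\frac n\lambda\Big(\frac14\|\Delta_j\|_\mu^2-\bar Z_j\Big)-\pi_j\Big\}\le1.$$

Keep only the term $\hat\jmath$ and apply Jensen's inequality. For every $j$,

$$\tfrac14E\|\Delta_{\hat\jmath}\|_\mu^2\le E(\bar Z_{\hat\jmath}+\lambda\pi_{\hat\jmath}/n)\le\|\Delta_j\|_\mu^2+\lambda\pi_j/n. \qquad ∎$$

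We now count $\mathbb G_{N,d}$. The action of one rule on $\Gamma$, after truncation and rounding, is determined by the signs of

$$T_1(z),\quad T_2(z),\quad Q(z),\quad P(z)-tQ(z),\qquad z\in\Gamma,\ t\in\mathcal T.$$

These are $H$ linear forms in the $w_d$ coefficients of the rule. An arrangement of $H$ hyperplanes in $\mathbb R^w$ has at most $\sum_{k\le w}2^k\binom Hk\le(2H+1)^w$ sign patterns. Hence $|\mathbb G_{N,d}|\le(2H+1)^{Nw_d}$, and the penalties in (2.1) satisfy the condition of Lemma 4. This count needs no bound on the coefficients, and no lower bound on $|Q|$.

Take $m=\lceil(n/\log^2n)^{1/(2r+s)}\rceil$ in Lemma 1, and let $g\in\mathbb G_{N,d}$ be the function defined by the list $f_0$. Then

$$\sup_K|g-f|\le Cp^\delta Lm^{-r}+Ln^{-\min(r,1)}+L/n,\qquad \operatorname{pen}(N,d)\le C(Mp)^Cm^s\log^2n .$$

Since $\min(r,1)\ge r/(2r+s)$, Lemma 4 gives (3.1). ∎

### S5. Proof of Theorem 2

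*Part* (a). Suppose first that the rank is $s$ almost everywhere on $\{f\ne0\}$. Let $U$ be the open set where the rank is $s$, and put $V=\ker D^2f$ there. Then $f=0$ almost everywhere outside $U$. We show that $V$ defines a ruling on whose leaves $\nabla f$ is constant, so that $f\in\mathcal S(s,1)$. This structure is classical (Chern and Lashof (1957); Hartman and Nirenberg (1959)), and we include a proof of the form we need.

Fix $x_0\in U$ and use coordinates $x=x_0+w+y$, with $y\in V_0$ and $w\in V_0^\perp$. The block $f_{ww}(x_0)$ is invertible. Put $\xi_0=f_w(x_0)$. On a product of balls about $(\xi_0,0)$, the equation $f_w(w,y)=\xi$ has a $C^1$ solution $w=W(\xi,y)$, and $(\xi,y)$ are $C^1$ coordinates near $x_0$.

Define the partial Legendre transform $F(\xi,y)=\xi^TW-f(W,y)$. Then $F_\xi=W$ and $F_y=-f_y(W,y)$, so $F$ is $C^2$. Because the Hessian has rank $s$,

$$F_{yy}=-(f_{yy}-f_{yw}f_{ww}^{-1}f_{wy})=0.$$

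Thus $F=a(\xi)+b(\xi)^Ty$, with $a$ and $b$ of class $C^2$. So $W$ is affine in $y$, and $\nabla f=(\xi,-b(\xi))$ is constant on each affine piece $y\mapsto(W(\xi,y),y)$. The direction space of this piece has dimension $p-s$ and lies in the kernel of the Hessian, so it equals $V$.

It follows that $V$ is $C^1$, and that $\nabla f$ and $V$ are constant near $x_0$ on $x_0+V_0$. Since $x_0$ is arbitrary, they are constant on every segment in $U$ that leaves a point $x$ in a direction of $V(x)$.

It remains to show that such a segment cannot leave $U$ inside $\Omega$. Let $y_1\in V_0$ and $x_0+y_1\in\Omega$, and suppose that $x_0+ty_1\in U$ for $0\le t<1$. Extend $W$ to all $y$ by its affine formula, and note that $W(\xi_0,\cdot)=0$. For fixed $t<1$ and $\xi$ near $\xi_0$, the segment $(W(\xi,\tau y_1),\tau y_1)$, $0\le\tau\le t$, lies in $U$ by compactness. Hence $f_w(W(\xi,ty_1),ty_1)=\xi$. Differentiating at $\xi_0$ gives

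$$f_{ww}(x_0+ty_1)\,W_\xi(\xi_0,ty_1)=I_s.$$

Both factors are continuous at $t=1$. So $f_{ww}(x_0+y_1)$ is invertible, and $x_0+y_1\in U$. Any two points of $\Lambda(x_0)$ are joined by a polygonal path within it. Therefore $\Lambda(x_0)\subset U$, and $V$ and $\nabla f$ are constant there. Theorem 1 now applies.

If $f$ is analytic and $\Omega$ is connected, the rank equals its maximum $k\le s$ almost everywhere, since a nonzero analytic minor vanishes only on a null set. For $k\ge1$, apply the first case with $k$ in place of $s$; the resulting rate is at least as fast. For $k=0$, $f$ is affine and belongs to $\mathcal S(s,1)$.

*Part* (b). We use a maximum principle of a type familiar for degenerate Hessian equations (Harvey and Lawson (2009)). Let $G_i$ be the cube circumscribed about $B_i$, with center $c_i$. By (A.2), it lies in $\Omega$. Let $\Sigma$ be the union of the faces of these cubes of dimension $\min(2s,p)$.

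Take $f$ and $g$ in the class, and put $u=f-g$. At every point, $D^2u$ is the sum of a matrix of rank at most $2s$ and a matrix of norm at most $2\eta$. Let $\eta'>\eta$. At every point, each subspace of dimension above $2s$ then contains a direction in which $u+\eta'|x-c_i|^2$ has a positive second derivative. This function cannot attain its maximum over $G_i$ in the relative interior of a face of dimension above $2s$. Letting $\eta'\downarrow\eta$ and exchanging $f$ and $g$, we obtain

$$\sup_K|f-g|\le\sup_\Sigma|f-g|+p\eta. \tag{S.7}$$

For $0<\epsilon\le1$, a Hölder ball of order $r$ on a $k$-dimensional cube of side at most two can be split into $\exp(C\epsilon^{-k/r})$ sets of uniform diameter at most $\epsilon$ (Kolmogorov and Tikhomirov (1961)). Apply this to every face in $\Sigma$, and choose one member of our class from each nonempty cell of the resulting partition. By (S.7), these members form an $(\epsilon+p\eta)$-net on $K$, of log-cardinality at most $C\epsilon^{-2s/r}$.

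Let $\check f$ be the least squares estimator over this net. Lemma 4 with equal weights and $\epsilon=n^{-r/(2r+2s)}$ gives the bound. ∎

### S6. Proof of Theorem 3

We use Assouad's lemma (Tsybakov (2009), Chapter 2) in the following form. Let $f_\omega=f_*+\sum_j\omega_j\varphi_j$, with $\omega_j\in\{0,1\}$. Suppose that the sets $\{\varphi_j\ne0\}$ are disjoint and $n\|\varphi_j\|_\mu^2\le\sigma^2$. Then the minimax squared risk over the $f_\omega$ is at least a universal constant times $\sum_j\|\varphi_j\|_\mu^2$.

In both constructions below, the $k$th derivative of $\sum_j\omega_j\varphi_j$ is $O(ah^{r-k})$ for $k\le\delta+1$. Its Hölder norm is therefore $O(a)$, and we take $a$ to be a small constant.

*Part* (a). Let $u$ be the first $s$ coordinates of $x$, measured from the center of $B_1$. Their density is bounded above and below on a fixed small cube. For a nonzero smooth bump $\phi$, place a number of order $h^{-s}$ of disjoint bumps $\varphi_j=ah^r\phi\{(u-t_j)/h\}$ in this cube. Then $\|\varphi_j\|_\mu^2\asymp a^2h^{2r+s}$. Taking $f_*=0$ and $h\asymp n^{-1/(2r+s)}$ gives a lower bound of order $h^{2r}$.

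For the second claim, take $f_*=a_0|u|^2$ with $a_0$ small, and then take $a$ small relative to $a_0$. Since $r>2$, every $f_\omega$ has a positive definite Hessian in $u$.

*Part* (b). For a unit vector $e$, the cap $\{x\in\Omega:e^Tx>1-h\}$ lies within $\sqrt{2h}$ of $e$. We can therefore choose unit vectors $e_1,\ldots,e_J$, with $J\asymp h^{-(p-1)/2}$, whose caps are disjoint. Let $\phi$ be smooth, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put $f_*=0$ and

$$\varphi_j(x)=ah^r\phi\{(e_j^Tx-1+h)/h\}.$$

Each $f_\omega$ belongs to $\mathcal S(1,0)$: take $U$ to be the union of the caps, and $V=e_j^\perp$ on the $j$th cap. Also $\|\varphi_j\|_\mu^2\asymp a^2h^{2r+(p+1)/2}$. With $h\asymp n^{-2/(4r+p+1)}$, the lower bound has order $h^{2r+1}$, as claimed. ∎

### S7. Proof of Corollary 1

Take a finite subset of $\mathcal H_r$ that is a $1/n$-net for the uniform norm on $K$. Let $\widetilde f$ be its element nearest to $\widehat f$ in $L_2(K)$. Put $u=\widetilde f-f$ and $t=\rho(\log^2n/n)^{1/(2r+s)}$. By (3.1), the density bound and the triangle inequality, $E\int_Ku^2=O(t^{2r})$.

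Cover each $B_i$, with bounded overlap, by sets $G=\{x\in B_i:|x-z|\le t\}$ with $z\in B_i$. Each such set contains a ball of radius $t/2$. Let $P$ be the Taylor polynomial of $u$ of degree $\delta$ at $z$. On $G$ we have $\|D^j(u-P)\|\le Ct^{r-j}$ for $j\le\delta$. Equivalence of norms on polynomials gives $\int_G\|D^kP\|^2\le Ct^{-2k}\int_GP^2$. Summing over the cover,

$$\int_K\|D^ku\|^2\le C\Big(t^{-2k}\int_Ku^2+t^{2(r-k)}\Big).$$

Taking expectations completes the proof. ∎

## References

Ausset, G., Clémençon, S. and Portier, F. (2021). Nearest neighbour based estimates of gradients: Sharp nonasymptotic bounds and applications. *Proc. AISTATS*. arXiv:2006.15043.

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 561-576. Kluwer, Dordrecht.

Bertin, K. and Lecué, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electron. J. Statist.* **2**, 1224-1241.

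Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7**, 345-356.

Chern, S.-S. and Lashof, R. K. (1957). On the total curvature of immersed manifolds. *Amer. J. Math.* **79**, 306-318.

Cloninger, A. and Klock, T. (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks* **141**, 404-419.

Fan, J., Yao, Q. and Cai, Z. (2003). Adaptive varying-coefficient linear models. *J. Roy. Statist. Soc. Ser. B* **65**, 57-80.

Hartman, P. and Nirenberg, L. (1959). On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.* **81**, 901-920.

Harvey, F. R. and Lawson, H. B. (2009). Dirichlet duality and the nonlinear Dirichlet problem. *Comm. Pure Appl. Math.* **62**, 396-443.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* **29**, 1537-1566.

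Katz, N. H. and Rogers, K. M. (2018). On the polynomial Wolff axioms. *Geom. Funct. Anal.* **28**, 1706-1716.

Kereta, Ž., Klock, T. and Naumova, V. (2021). Nonlinear generalization of the monotone single index model. *Inf. Inference* **10**, 987-1029.

Kohler, M., Krzyżak, A. and Langer, S. (2022). Estimation of a function of low local dimensionality by deep neural networks. *IEEE Trans. Inform. Theory* **68**, 4032-4042.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* **17**, 277-364.

Miller, H. and Hall, P. (2010). Local polynomial regression and variable selection. arXiv:1006.3342.

Rivest, R. L. (1987). Learning decision lists. *Machine Learning* **2**, 229-246.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48**, 1875-1897.

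Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wang, H. and Kai, B. (2015). Functional sparsity: Global versus local. *Statist. Sinica* **25**, 1337-1354.

Wu, Y. and Maggioni, M. (2024). Conditional regression for the nonlinear single-variable model. arXiv:2411.09686.
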